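# On Trading Frequency of Self-Knowing Correctness for Average-Case Time, and a Deterministic Zero–One Law for NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

A self-knowingly correct (or errorless) algorithm may decline to answer, but its answers can be trusted. Erdélyi et al. [EHRS07] showed that average polynomial time under the uniform distribution yields such an algorithm that answers with frequency tending to one, and that the converse fails for individual sets. We ask how small a frequency suffices for a converse about NP as a whole. We give one NP set for which any polynomial-time self-knowingly correct algorithm with frequency $1/s(n)$ at all large lengths yields, for each NP set, a randomized errorless scheme that gives up on a $\delta$ fraction of the inputs and runs in time $s((n/\delta)^{O(1)})^{O(1)}$. Here $s$ may be any nondecreasing time-constructible function between $n$ and $2^{n^\gamma}$, where $\gamma>0$ depends on the algorithm and the target set. An oracle shows that relativizing proofs cannot achieve time $o(s(n))$.

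For deterministic polynomial time we prove a zero–one law. If every NP set can be decided self-knowingly with some inverse-polynomial frequency, then every NP set can be decided self-knowingly with frequency $1-n^{-d}$, for each $d$. If E = NE, both conditions are equivalent to all of NP being in average polynomial time under the uniform distribution.

# 1 Introduction

There are several ways to say that a hard problem is easy on typical inputs. Levin's average polynomial time, AvgP, limits how often each running time may occur [Lev86, Imp95, BT06a]. A weaker requirement is that a polynomial-time algorithm give guaranteed answers on a fraction of the inputs that tends to one. This notion appears in group theory as generic-case complexity [KMSS03]. Homan and Hemaspaandra [HH06] arrived at it when studying Dodgson elections, and called such algorithms *frequently self-knowingly correct*.

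Erdélyi, Hemaspaandra, Rothe, and Spakowski [EHRS07] compared the two notions under the uniform distribution. They proved that every AvgP problem has a frequently self-knowingly correct polynomial-time algorithm, and they refuted the converse with an undecidable set. Their example says nothing about what follows if *all NP sets* have such algorithms, or about how far the frequency could then be lowered. These are our two questions. Inputs are uniformly distributed throughout.

Our first result, Theorem 2.2, trades frequency for time. For one explicit NP set BH, a polynomial-time self-knowingly correct algorithm with frequency $1/s(n)$ gives each NP set a randomized errorless scheme with running time polynomial in $s((n/\delta)^{O(1)})$. This holds for nondecreasing time-constructible $s$ up to $2^{n^\gamma}$, for a small enough $\gamma>0$. So if some NP set has no randomized polynomial-time errorless scheme, then the frequency of every such algorithm for BH falls below each inverse polynomial infinitely often. Under a subexponential hardness assumption it falls below $2^{-n^{\Omega(1)}}$ infinitely often. Relative to an oracle, the trade-off is tight up to the constants in the exponents.

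Our second result, Theorem 3.2, concerns the deterministic algorithms of [HH06, EHRS07]. If each NP set admits some inverse-polynomial frequency, where the polynomial may depend on the set, then each NP set admits frequency $1-n^{-d}$ for every $d$. If in addition E = NE, then each NP set is in AvgP.

The closest earlier work is that of Bogdanov and Safra [BS07]. They obtained polynomial-time errorless schemes for NP from frequency $(\log n)^{-1/10+o(1)}$ for randomized algorithms, and from frequency $n^{-2/9+o(1)}$ for circuits. Hirahara [Hir20] reached inverse-polynomial frequencies with the polynomial hierarchy in place of NP. Watson [Wat10] studied the number of queries that errorless amplification needs. For circuits that may err, Healy, Vadhan, and Viola [HVV06] amplified the hardness of balanced NP functions to negligible advantage.

Bogdanov and Safra rely on the sensitivity of monotone functions. We use an extremal argument instead. Take a test that accepts a few random tuples but rejects all tuples with too many members of a set $L$. Choose a prefix that maximizes the acceptance probability, with a small bonus for each member of $L$. Then appending *any* further member must lower the acceptance probability, and averaging shows that almost all nonmembers behave differently. Counting members in a random tuple goes back to Feigenbaum and Fortnow [FF93]. Other borrowed ideas are credited where they are used.

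Section 2 proves the trade-off and gives the tight example. Section 3 proves the zero–one law. The appendix states the published results on which we rely.

# 2 Trading Frequency for Time

## 2.1 Frequencies, Schemes, and a Bounded Halting Set

Let $\Sigma=\{0,1\}$, and identify a set $L\subseteq\Sigma^*$ with its characteristic function. The *density* of a subset of $\Sigma^n$ is its size divided by $2^n$. The output "?" below is the "maybe" of [HH06].

**Definition 2.1** Let $\mathcal A$ be a randomized algorithm with outputs in $\{0,1,?\}$.

1. $\mathcal A$ is *self-knowingly correct* for $L$ if $\Pr[\mathcal A(x)=1-L(x)]\le 1/4$ for every $x$.
2. $\mathcal A$ *settles* $x$ if $\Pr[\mathcal A(x)=L(x)]\ge 1/2$. Its *frequency* at length $n$ is the density of the strings in $\Sigma^n$ that it settles.
3. A *randomized benign scheme* for $L$ is an algorithm $\mathcal A(x,\delta)$ that, for each $\delta\in\{1/2,1/3,\ldots\}$, is self-knowingly correct for $L$ and has frequency at least $1-\delta$ at every length.

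The constants are immaterial. If we run $\mathcal A$ $O(r)$ times and output a bit that occurs in more than $3/8$ of the runs (and ? if there is none), they become $2^{-r}$ and $1-2^{-r}$. Schemes running in time polynomial in $|x|/\delta$ define the class AvgBPP [BT06a]. A deterministic self-knowingly correct algorithm never errs, and it is *frequently* self-knowingly correct if its frequency tends to one.

Let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function, iterated for longer tuples. It is a polynomial bijection whose value is at least each of its arguments. Let $M_0,M_1,\ldots$ be a standard enumeration of nondeterministic Turing machines. Our NP set is

$$\mathrm{BH}=\{z : |z|=\langle e,m,t\rangle \text{ and } M_e \text{ accepts the length-}m\text{ prefix of } z \text{ within } t \text{ steps}\}.$$

A *rate* is a nondecreasing time-constructible function $s$ with $n\le s(n)\le 2^n$ for all large $n$.

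**Theorem 2.2** *Let $\mathcal A$ be a randomized polynomial-time self-knowingly correct algorithm for* BH*, and let $L\in\mathrm{NP}$. There is a constant $c$ with the following property. If $s$ is a rate such that, for all large $n$, $s(n)\le 2^{n^{1/c}}$ and $\mathcal A$ has frequency at least $1/s(n)$, then $L$ has a randomized benign scheme with running time $O(s((n/\delta)^c)^c)$.*

**Corollary 2.3** *Let $\mathcal A$ be any randomized polynomial-time self-knowingly correct algorithm for* BH.

1. *If some* NP *set is not in* AvgBPP*, then for each $d$ the frequency of $\mathcal A$ is below $n^{-d}$ for infinitely many $n$.*
2. *If, for some $\gamma>0$, some* NP *set has no randomized benign scheme with running time $2^{O((n/\delta)^\gamma)}$, then for some $\gamma'>0$ the frequency of $\mathcal A$ is below $2^{-n^{\gamma'}}$ for infinitely many $n$.*

**Proof.** Apply Theorem 2.2 to the hard set. For the first part take $s(n)=n^d$ with $d$ a positive integer. For the second take $s(n)=2^{\lceil n^{1/j}\rceil}$ with an integer $j>\max\{c,c/\gamma\}$. ❑

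In Sections 2.2 and 2.3 we assume the hypotheses of Theorem 2.2, with $c$ sufficiently large. All claims there are for sufficiently large $n$. An algorithm is *fast* if its running time is polynomial in $s(n^{O(1)})$, with exponents that do not depend on $s$.

## 2.2 Tests for Sparse Sets, and a Maximization Procedure

An *NP family* consists of a polynomial $m(n)\ge n$ and sets $S_{n,i}\subseteq\Sigma^{m(n)}$, $0\le i<m(n)$, such that $\{(1^n,i,y):y\in S_{n,i}\}\in\mathrm{NP}$. By appending ignored bits to $y$, we may let $i$ code any fixed number of polynomially bounded integers.

**Lemma 2.4** *For every* NP *family there are a randomized polynomial-time test $T$ and a polynomial $q(n)\ge n$, both independent of $s$, such that the following hold for $\varepsilon=1/(3s(q(n)))$ and every $i$.*

1. *If $y\in S_{n,i}$, then $T(1^n,i,y)$ accepts with probability at most $2^{-m(n)}$.*
2. *If $S_{n,i}$ has density at most $\varepsilon$, then $T(1^n,i,\cdot)$ accepts a uniformly random $y$ with probability at least $\varepsilon$.*

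**Proof.** Put $N'=\langle n,i,m(n)\rangle$. The strings of length $N'$ with a prefix in $S_{n,i}$, taken over all $n$ and $i$, form an NP set. Let $M_e$ accept it in polynomial time $t(\cdot)$, and put $N=\langle e,N',t(N')\rangle$. A string of length $N$ is in BH exactly if its prefix of length $m(n)$ is in $S_{n,i}$. Choose $q$ so that $N\le q(n)$ for all $i$.

The test pads $y$ with random bits to length $N$ and runs $\mathcal A$, with its error reduced to $2^{-m(n)}$. It accepts if the output is 0. The first claim is immediate. In the second case, the settled nonmembers of BH have density at least $1/s(N)-\varepsilon\ge 2\varepsilon$, and each leads to acceptance with probability at least $1/2$. ❑

The proof of Theorem 2.2 uses this lemma four times, always for a family that does not depend on $s$. So by taking $c$ large we ensure that in each use

$$2^{-\sqrt n}\le\varepsilon\le 1/n. \tag{1}$$

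The next lemma solves maximization problems that have only polynomially many instances of each size. Combining an errorless heuristic with Goldreich–Levin decoding is an idea from Hirahara's work [Hir20, Hir21].

**Lemma 2.5** *Let $F$ be a randomized polynomial-time algorithm, $m(n)\ge n$ a polynomial, and $d$ a positive integer. Given $n$ and $i<m(n)$, put $f(w)=\Pr[F(1^n,i,w)\text{ accepts}]$ for $w\in\Sigma^{m(n)}$, and let $f^*=\max_w f(w)$. There is an algorithm that, given $n$, $i$, and $\tau$ with $2^{-n}\le\tau\le f^*$, finds with probability at least $1-2^{-n}$ a string $w$ with*

$$f(w)\ge(1-n^{-d})f^*.$$

*Its running time is polynomial in $1/\tau$ and $s(n^{O(1)})$.*

**Proof.** Write $m=m(n)$ and $K=2mn^d$. Consider the increasing sequence of sets

$$W_v=\{w: f(w)\ge(1-1/K)^v\},\qquad v=0,1,\ldots$$

Let $W_{v_0}$ be the first nonempty one. Then $v_0\le nK$ and $(1-1/K)^{v_0}\ge(1-1/K)f^*$. All the sets have size at most $2^m$, so some $v$ with $v_0\le v<v_0+m$ satisfies $|W_{v+1}|\le 2|W_v|$. Put $W=W_v$. Every $w\in W$ has

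$$f(w)\ge(1-1/K)^m f^*\ge(1-n^{-d}/2)f^*.$$

It suffices to produce a list that contains an element of $W$. We can then estimate $f$ on the list to within $n^{-d}\tau/4$ by sampling, and output the entry with the largest estimate.

By Fact A.1 and a union bound over $w$, there is an NP predicate $V(w,\sigma)$, with parameters $1^n,i,v$, such that

$$W_v\subseteq\{w:V(w,\sigma)\}\subseteq W_{v+1} \tag{2}$$

for all but a $2^{-n}$ fraction of the strings $\sigma$.

Define an NP family with indices $(i,v,\ell)$, where $v\le nK+m$ and $\ell\le 2m$. Its strings have the form $(\sigma,u_1,b_1,\ldots,u_{2m},b_{2m})$, with $u_j\in\mathbb F_2^m$ and $b_j\in\mathbb F_2$. Such a string is a member if some $w$ satisfies $V(w,\sigma)$ and $u_j\cdot w=b_j$ for all $j\le\ell$. Let $T$ and $\varepsilon$ be given by Lemma 2.4.

Consider the $v$ chosen above and the $\ell$ with $4|W|/\varepsilon\le 2^\ell<8|W|/\varepsilon$. By (1), $\ell\le 2m$. By (2), the corresponding set has density at most $2^{-n}+2|W|2^{-\ell}\le\varepsilon$.

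For $0\le j\le\ell$, let $p_j$ be the probability that $T$ accepts in the following experiment. Choose $w\in W$ uniformly, choose a uniformly random input for $T$, and replace $b_r$ by $u_r\cdot w$ for each $r\le j$. Lemma 2.4 gives $p_0\ge\varepsilon$. Together with (2), it also gives $p_\ell\le 2^{1-n}\le\varepsilon/2$. So some $j$ satisfies

$$p_{j-1}-p_j\ge 2\theta,\qquad\text{where }\theta=\varepsilon/(8m).$$

Let $\rho$ consist of the coins of $T$ and all of its input except $(u_j,b_j)$. Let $g_{\rho,b}(u)\in\{0,1\}$ indicate acceptance when $(u_j,b_j)=(u,b)$. Write $\hat g(w)=\mathbb E_u[g(u)(-1)^{u\cdot w}]$. The pair $(w,\rho)$ has the same distribution in experiments $j-1$ and $j$, and

$$p_{j-1}-p_j=\tfrac12\,\mathbb E_{(w,\rho)}\big[\hat g_{\rho,1}(w)-\hat g_{\rho,0}(w)\big].$$

Call $w$ *heavy for* $\rho$ if $|\hat g_{\rho,b}(w)|\ge\theta$ for some $b$. All these coefficients lie in $[-1,1]$, so $w$ is heavy for $\rho$ with probability at least $\theta$.

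Each pair $(w,\rho)$ has probability at most $2^{j-1}/|W|\le 4/\varepsilon$ times the uniform probability of $\rho$. By Parseval's identity, at most $2/\theta^2$ strings are heavy for any one $\rho$. Hence, for a *uniformly random* $\rho$,

$$\Pr_\rho[\text{some } w\in W \text{ is heavy for } \rho]\ \ge\ \theta\cdot\frac{\varepsilon}{4}\cdot\frac{\theta^2}{2}.$$

The algorithm tries all triples $(v,\ell,j)$. For each, it draws $O(n/(\varepsilon\theta^3))$ uniform strings $\rho$ and applies Fact A.2 to $g_{\rho,0}$ and $g_{\rho,1}$. The union of the resulting lists meets $W$ except with probability $2^{-n-1}$. We allow the same failure probability for the final estimates. ❑

## 2.3 An Algorithm That Refutes Membership

Let $L$ be any NP set, and let $p$ be the unknown density of $L\cap\Sigma^n$. Put $\eta=n^{-2}$ and $k=n^5$. For $0\le t\le 2k$, let

$$S_{n,t}=\{(x_1,\ldots,x_k)\in(\Sigma^n)^k:\text{at least } t \text{ entries are in } L\}.$$

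Let $T$ and $\varepsilon$ be given by Lemma 2.4 for this NP family, and put

$$h=\lceil\log_2(1/\varepsilon)\rceil,\qquad \beta=h/n^3,\qquad \tau=2^{-7h-2}.$$

Then $\beta\eta k=h$. By (1), we have $\beta=o(\eta)$, $\beta\eta\ge n^{-5}$, and $\tau\ge 2^{-n}$.

Given a threshold $t$, put $a=t/k+\eta$. A *prefix* is a sequence $\alpha=(x_1,\ldots,x_j)$ of $j\le k$ strings from $\Sigma^n$. Let $\Phi(\alpha)$ be the probability that $T(1^n,t,\cdot)$ accepts when $\alpha$ is completed to a $k$-tuple by uniformly random strings. Define the *excess* and the *potential* of $\alpha$ by

$$X(\alpha)=\sum_{r=1}^{j}\big(L(x_r)-a\big),\qquad P(\alpha)=\Phi(\alpha)\exp(\beta X(\alpha)).$$

Let $P^*$ be the largest potential of any prefix. Figure 1 shows the algorithm.

> **Input:** A string $x\in\Sigma^n$.
>
> 1. For each $t\le 2k$, estimate to within $\varepsilon/4$ the probability that $T(1^n,t,\cdot)$ accepts a random tuple. Fix the least $t$ whose estimate is at least $3\varepsilon/4$.
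> 2. Find a prefix $\alpha$ with $P(\alpha)\ge P^*/(1+\beta\eta)$.
> 3. Estimate $R(x)=\Phi(\alpha,x)/\Phi(\alpha)$ to within $\beta/10$.
>
> **Output:** "Refuted" if this estimate exceeds $1+\beta(a-1/2)$. Otherwise, or if some step cannot be carried out, "not refuted."

Figure 1: Algorithm for refuting membership in $L$

**Lemma 2.6** *Suppose the estimates in Step 1 are accurate. Then a threshold is found, $p<a\le p+3\eta$, and $P^*\ge\varepsilon/2$. Every prefix $\alpha$ with $P(\alpha)\ge\varepsilon/4$ has fewer than $k$ entries and satisfies $\beta X(\alpha)<4h$ and $\Phi(\alpha)\ge\tau$.*

**Proof.** For $t=\lceil(p+\eta)k\rceil$, Hoeffding's inequality bounds the density of $S_{n,t}$ by $\exp(-2n)\le\varepsilon$. So $T$ accepts with probability at least $\varepsilon$. For $t\le(p-\eta)k$, the complement of $S_{n,t}$ has density at most $\exp(-2n)$. So $T$ accepts with probability at most $\exp(-2n)+2^{-k}<\varepsilon/2$. The chosen threshold therefore satisfies

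$$(p-\eta)k<t\le(p+2\eta)k,$$

which gives the bounds on $a$. The empty prefix has potential at least $\varepsilon/2$.

Suppose $\alpha$ has $k$ entries. If $\alpha\in S_{n,t}$, then $P(\alpha)\le 2^{-k}\exp(\beta k)$. If not, then $X(\alpha)<-\eta k$ and $P(\alpha)\le\exp(-h)\le\varepsilon^{1.4}$. Both bounds are below $\varepsilon/4$.

Now suppose $\alpha$ has $j<k$ entries and excess $X\ge 4\eta k$. It contains at least $X+pj$ members of $L$. A completion avoids $S_{n,t}$ only if the number of members among its $k-j$ new entries is below

$$t-X-pj\ \le\ p(k-j)-X/2.$$

By Hoeffding's inequality, this has probability at most $\exp(-X^2/(2k))\le\exp(-2\eta X)$. Since $\beta\le\eta$ and $X\le k$, we get

$$P(\alpha)\le 2^{-k}\exp(\beta k)+\exp(-\eta X)\le 2^{-k/2}+\exp(-4n)<\varepsilon/4.$$

So $P(\alpha)\ge\varepsilon/4$ forces $\beta X(\alpha)<4\beta\eta k=4h$. It follows that $\Phi(\alpha)\ge(\varepsilon/4)\exp(-4h)\ge\tau$. ❑

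**Lemma 2.7** *The algorithm in Figure 1 has a fast implementation with the following properties.*

1. *Each $x\in L\cap\Sigma^n$ is refuted with probability at most $3\cdot2^{-n}$.*
2. *With probability at least $1-1/n$ over $x\in\Sigma^n$ and the coins, $x$ is refuted if and only if $x\notin L$.*

**Proof.** We implement each step with failure probability at most $2^{-n}$. Step 1 is done by sampling.

For Step 2 we use Lemma 2.5 with index $(t,h)$ and $d=6$. Let $w$ encode a prefix $\alpha$, together with witnesses of membership in $L$ for some of its entries. Let $\tilde X(w)\le X(\alpha)$ be the excess obtained by counting only the entries with valid witnesses as members. The algorithm $F$ rejects malformed strings. Otherwise it runs $T$ on a random completion of $\alpha$. If $T$ accepts, then $F$ accepts with probability

$$\min\{1,\ \exp(\beta\tilde X(w)-4h)\},$$

rounded down by at most $2^{-n}$. Since $h$ is part of the index, $F$ runs in polynomial time and does not depend on $s$.

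We always have $f(w)\le\exp(-4h)P(\alpha)$. By Lemma 2.6, an optimal prefix has $\beta X<4h$. Attaching witnesses to all its members shows that $f^*\ge\exp(-4h)P^*-2^{-n}\ge\tau$. So Lemma 2.5 returns a prefix with

$$P(\alpha)\ge(1-n^{-6})\big(P^*-\exp(4h)2^{-n}\big)\ge\frac{P^*}{1+\beta\eta}\ge\frac{\varepsilon}{4}.$$

By Lemma 2.6, this $\alpha$ has fewer than $k$ entries. Thus $(\alpha,x)$ is a prefix for *every* $x\in\Sigma^n$, and its potential is at most $P^*\le(1+\beta\eta)P(\alpha)$. Using $\beta=o(\eta)$ and $a\le p+3\eta$, we obtain

$$R(x)\le(1+\beta\eta)\exp\big(\beta(a-L(x))\big)\le U(x),\quad\text{where } U(x)=1+\beta\big(p-L(x)+5\eta\big). \tag{3}$$

In particular $R(x)\le 2$. As $\Phi(\alpha)\ge\tau$, Step 3 can be done by estimating both values of $\Phi$ to within $\beta\tau/100$. All three steps are fast.

Assume that they succeed. If $x\in L$, then by (3) the estimate of $R(x)$ is at most $1+\beta(p-9/10+5\eta)$. This is below $1+\beta(a-1/2)$, which proves the first claim.

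For the second claim, the definition of $\Phi$ gives $\mathbb E_x R(x)=1$, whereas $\mathbb E_x U(x)=1+5\beta\eta$. The function $U-R$ is nonnegative. By Markov's inequality, it exceeds $\beta/4$ on at most a $20\eta$ fraction of $\Sigma^n$. For every nonmember outside this fraction, the estimate of $R(x)$ is at least

$$1+\beta(p-1/4-1/10)>1+\beta(a-1/2),$$

so $x$ is refuted. The total error is at most $20\eta+3\cdot 2^{-n}\le 1/n$. ❑

It remains to certify members. For this we use the search-to-decision reduction of Ben-David et al. [BCGL92], which rests on [VV86].

**Proof of Theorem 2.2.** Let the witnesses for strings in $L\cap\Sigma^n$ have polynomial length $b=b(n)\ge1$, and put $u=16n(b+1)^2$. Define an NP set $L'$ at the lengths $\langle n,\ell,i,u\rangle$, for $1\le\ell\le b+1$ and $1\le i\le b$. A string of such a length is read as some $x\in\Sigma^n$, then $b+1$ affine equations over $\mathbb F_2$ in $b$ unknowns, and then ignored bits. It is in $L'$ if $x$ has a witness that satisfies the first $\ell$ equations and whose $i$th bit is 1.

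In one *trial* on $x$, we draw the equations and the ignored bits at random and run the algorithm of Lemma 2.7 for $L'$ on all pairs $(\ell,i)$. For each $\ell$, the answers spell out a candidate witness, which we check.

For random $x$, some answer is wrong with probability at most $b(b+1)/u\le 1/(16n)$. So for all but a $1/n$ fraction of the strings $x$, this probability is at most $1/16$.

Suppose $x$ has $Y\ge1$ witnesses, and choose $\ell$ with $\mu=Y2^{-\ell}\in(1/4,1/2]$. By pairwise independence, exactly one witness satisfies the first $\ell$ equations with probability at least $\mu-\mu^2\ge 1/8$. Thus, for every member outside the exceptional fraction, a trial finds a witness with probability at least $1/16$.

Run $16n$ trials, and output 1 if a witness is found. Otherwise run the algorithm of Lemma 2.7 for $L$, and output 0 if it refutes $x$ and ? if it does not. This procedure is fast. On each input it errs with probability at most $3\cdot2^{-n}$. On a random input it outputs $L(x)$ with probability at least $1-3/n$.

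Finally, apply this construction to the NP set

$$\{z:|z|=\langle n,r\rangle\text{ and the length-}n\text{ prefix of } z \text{ is in } L\}$$

in place of $L$. Suppose its guarantees hold from length $N_0$ on. Given $(x,\delta)$, pad $x$ with random bits to length $N=\langle|x|,\,N_0+6/\delta\rangle$ and run the procedure. The error probability is below $1/4$ for every $x$. By Markov's inequality, at most a $6/N\le\delta$ fraction of the strings $x$ of each length is not settled. The running time is as claimed if $c$ is large enough. ❑

The polynomial running time of $\mathcal A$ is needed only to find $\alpha$, and a circuit can have $t$ and $\alpha$ built in. So the nonuniform analog of Theorem 2.2 holds even if $\mathcal A$ is replaced by circuits of size $s(n)$.

## 2.4 A Tight Example

The proof of Theorem 2.2 relativizes, with $\mathrm{BH}^O$ defined by machines that have oracle $O$. The following example shows that no relativizing proof can improve the theorem by more than the value of $c$.

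**Proposition 2.8** *For every rate $s$ there is an oracle $O$ relative to which both of the following hold.*

1. *$\mathrm{BH}^O$ has a deterministic polynomial-time self-knowingly correct algorithm with frequency at least $1/s(n)$ at all large lengths.*
2. *Some $L\in\mathrm{NP}^O$ has no randomized self-knowingly correct algorithm that runs in time $o(s(n))$ and has frequency at least $1/2$ at all large lengths.*

**Proof.** For each large $n$, choose independently and uniformly a bit $c_n$, a string $w_n\in\Sigma^n$, and a key $\kappa_n$ of length $\lfloor\log_2 s(n)\rfloor$. Let

$$O=\{0w_n:c_n=1\}\ \cup\ \{1bz: z\text{ begins with }\kappa_{|z|}\text{ and }\mathrm{BH}^O(z)=b\}.$$

This is a valid recursion, since $\mathrm{BH}^O(z)$ depends only on oracle strings of length at most $|z|$. Querying $10z$ and $11z$ proves the first claim.

Let $L=\{x:c_{|x|}=1\}$, which is in $\mathrm{NP}^O$. Fix a randomized oracle algorithm $\mathcal B$, and stop it with output ? after $s(n)/1000$ steps. Call it *good at $n$* if it errs with probability at most $1/4$ on each input of length $n$ and settles at least half of them.

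Fix a large $n$ and all choices with index below $n$. Let $O_0$ and $O_1$ be the oracles obtained with $c_n=0$ and $c_n=1$. Let $O_*$ be $O_0$ with all strings $1bz$, $|z|\ge n$, removed. Call a string *revealing* if it is $0w_n$, or if it is $1bz$ with $|z|\ge n$ and $z$ beginning with $\kappa_{|z|}$.

The three oracles agree on all other strings. Moreover, $O_*$ is independent of $w_n$ and of the keys with index at least $n$. Any fixed string is revealing with probability at most $2/s(n)$. So on a random input of length $n$, the algorithm $\mathcal B^{O_*}$ makes a revealing query with probability at most $1/500$. When it makes none, $\mathcal B^{O_0}$ and $\mathcal B^{O_1}$ give the same output on that input and those coins.

If $\mathcal B$ is good at $n$ for both $O_0$ and $O_1$, then these outputs differ with probability at least $\frac12(\frac12-\frac14)=\frac18$ over inputs and coins. By Markov's inequality, this happens with probability at most $8/500$ over the choices. Since $c_n$ is a fair bit, $\mathcal B^O$ is good at $n$ with probability at most $2/3$.

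Thus the event that $\mathcal B^O$ is good at all $n\ge n_0$ has conditional probability at most $2/3$, given any finite initial segment of the choices. By Lévy's zero–one law it has probability zero. There are only countably many pairs $(\mathcal B,n_0)$, so almost every $O$ satisfies the second claim. ❑

# 3 Deterministic Frequency of Correctness versus Average-Case Polynomial Time

## 3.1 A Motivation: Why Randomness Is an Obstacle

Theorem 2.2 already gives one converse to the result of [EHRS07]. If all NP sets have frequently self-knowingly correct polynomial-time algorithms, then all NP sets are in AvgBPP. But the hypothesis is deterministic and the conclusion is not.

Buhrman, Fortnow, and Pavan [BFP05], building on Köbler and Schuler [KS04], showed that randomness can be eliminated if NP is in AvgP under all polynomial-time computable distributions. They use distributions concentrated on a single string, which give E = NE [BCGL92]. A frequency guarantee says nothing about any particular string, so this route is closed to us. We adapt their use of probabilistically checkable proofs so that each *settled input* of a suitable NP set yields a truth table of certified hardness.

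## 3.2 Hard Truth Tables from Settled Inputs

Say that NP is *noticeably easy* if each NP set has a deterministic polynomial-time self-knowingly correct algorithm with frequency at least $n^{-c}$ at all large lengths. The constant $c$ may depend on the set. We assume this throughout the present subsection.

The truth tables of length $M=2^r$ that have circuits of size at most $\sqrt M$ form an NP set of density $2^{-M+o(M)}$. The algorithm for this set must therefore output 0 on some table of each large length $M$. By guessing such a table and applying Fact A.3, we obtain a nondeterministic polynomial-time *estimator*. Given a circuit, it returns a value on at least one path, and every value it returns is within $1/10$ of the circuit's acceptance probability.

Let $D_0,D_1,\ldots$ enumerate the deterministic machines, and let $\mathcal V$ be the verifier of Fact A.4. For a positive integer $j$, define $Q_j$ as follows. A string $z$ of length $\langle e,u\rangle$ is in $Q_j$ if there are a number $t<2^{|z|}$ and a circuit of size at most $|z|^j$, with truth table $\pi$, such that the estimator can return at least $3/4$ for the acceptance probability of $\mathcal V^\pi(e,z,t)$. The queries of $\mathcal V$ are answered by evaluating the circuit, so $Q_j\in\mathrm{NP}$.

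**Lemma 3.1** *Let $\mathcal A$ be any deterministic polynomial-time self-knowingly correct algorithm for $Q_j$. There are an index $e$ and a polynomial-time function $H$ such that $H(z)$ has circuit complexity greater than $|z|^j$ for every sufficiently long $z$ that $\mathcal A$ settles and whose length has the form $\langle e,u\rangle$.*

**Proof.** Let $D_e$ accept $z$ exactly if $\mathcal A(z)=0$, and let the polynomial $t(\cdot)$ bound its running time. Consider a settled $z$ of length $\langle e,u\rangle$ with $t(|z|)<2^{|z|}$.

Suppose $\mathcal A(z)=1$. Then $z\in Q_j$, so $\mathcal V$ accepts some proof with probability at least $3/4-1/10>1/2$. By soundness, $D_e$ accepts $z$. This means $\mathcal A(z)=0$, a contradiction.

Hence $\mathcal A(z)=0$. So $D_e$ accepts $z$, and $z\notin Q_j$. Let $H(z)$ be the proof that Fact A.4 constructs for $(e,z,t(|z|))$. The verifier accepts it with probability one. If it had a circuit of size at most $|z|^j$, then $z$ would be in $Q_j$. ❑

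## 3.3 A Zero–One Law, and a Converse for NP

**Theorem 3.2** *The following are equivalent.*

1. NP *is noticeably easy.*
2. *Every* NP *set has a deterministic frequently self-knowingly correct polynomial-time algorithm.*
3. *For every $d$, every* NP *set has a deterministic polynomial-time self-knowingly correct algorithm with frequency at least $1-n^{-d}$ at all large lengths.*

**Proof.** Clearly the third statement implies the second, and the second implies the first. Assume the first, and fix $L\in\mathrm{NP}$ and a positive integer $d$.

Apply Theorem 2.2 with a polynomial rate and $\delta=n^{-d-1}$. This gives a randomized polynomial-time self-knowingly correct algorithm $\mathcal B$ for $L$ with frequency at least $1-n^{-d-1}$. For $x\in\Sigma^n$ and $b\in\{0,1\}$, let $C_{x,b}$ be a circuit that accepts the coin sequences on which $\mathcal B(x)=b$. These circuits have size at most some polynomial $S(n)\ge 10$.

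Let $g$ be the constant of Fact A.3, and choose $j$ with $(\sqrt n/2)^j\ge S(n)^g$ for large $n$. Let $\mathcal A$ be a deterministic polynomial-time self-knowingly correct algorithm for $Q_j$ with frequency at least $N^{-c}$ at all large lengths $N$. Take $e$ and $H$ from Lemma 3.1.

Our algorithm outputs ? on short inputs. On a sufficiently long $x\in\Sigma^n$ it works as follows.

1. Let $N$ be the largest number of the form $\langle e,u\rangle$ that is at most $\sqrt n$. Cut $r=\lceil(c+d+2)\log_2 n\rceil$ disjoint blocks of length $N$ from $x$.
2. Run $\mathcal A$ on the bitwise XOR of each nonempty set of blocks. If it settles none of these strings, output ?. Otherwise let $z$ be the first one it settles.
3. Use $H(z)$ and Fact A.3 to estimate the acceptance probabilities of $C_{x,0}$ and $C_{x,1}$. Output $b$ if the estimate for $C_{x,b}$ exceeds $3/8$. If neither does, output ?.

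This takes polynomial time. Since $\langle e,u\rangle$ is quadratic in $u$, we have $N\ge\sqrt n/2$. So whenever Step 3 is reached, $H(z)$ is hard enough for Fact A.3, and both estimates are accurate to within $1/10$. That fact holds for every circuit, so it does not matter that $z$ depends on $x$.

The estimate for the wrong bit is at most $1/4+1/10<3/8$, so the algorithm never errs. If $\mathcal B$ settles $x$, the estimate for the right bit is at least $1/2-1/10>3/8$.

For random $x$, the $2^r-1$ strings in Step 2 are uniform and pairwise independent. By Chebyshev's inequality, $\mathcal A$ settles none of them with probability at most $N^c/(2^r-1)\le n^{-d-1}$. So the algorithm outputs ? on at most a $2n^{-d-1}\le n^{-d}$ fraction of $\Sigma^n$. ❑

Thus either all NP sets have frequently self-knowingly correct deterministic polynomial-time algorithms, or there is one NP set on which every such self-knowingly correct algorithm drops below each inverse-polynomial frequency infinitely often.

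**Corollary 3.3** *If* E = NE*, then the conditions of Theorem 3.2 hold if and only if every* NP *set is in* AvgP *under the standard uniform distribution.*

**Proof.** One direction is [EHRS07, Corollary 3.2]. For the other, assume that NP is noticeably easy. By Fact A.5, the set $Q_1\cap\{1\}^*$ is in P. Let $\mathcal A$ decide $Q_1$ on $\{1\}^*$ and output ? elsewhere.

Lemma 3.1 now produces, in time polynomial in $N$, a table of circuit complexity greater than $N$ for every large $N$ of the form $\langle e,u\rangle$. By Fact A.3, the acceptance probability of any circuit can therefore be estimated to within $1/10$ in deterministic polynomial time.

Apply the rule of Step 3 above to the polynomial-time scheme given by Theorem 2.2. The result is a deterministic polynomial-time benign scheme, and Fact A.6 completes the proof. ❑

# 4 Conclusions

Erdélyi et al. [EHRS07] derived frequent self-knowing correctness from average polynomial time, and showed that the converse fails for individual sets. In Section 2 we proved a randomized converse for NP as a whole. It needs only an inverse-polynomial frequency on a single set. It extends to frequencies $2^{-n^{\Omega(1)}}$, at a cost in time that is optimal for relativizing proofs up to the constants in the exponents.

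In Section 3 we showed that, for deterministic algorithms and NP as a whole, inverse-polynomial frequency is equivalent to frequency tending to one. We obtained the deterministic conclusion AvgP only under the assumption E = NE, and we leave open whether that assumption can be removed. We also leave open whether Corollary 2.3 can be strengthened to frequency $2^{-\Omega(n)}$, for a suitable NP set and under an exponential hardness assumption.

# A Published Results Used in the Proofs

The first fact is the set lower bound protocol, with its error reduced by repetition.

**Fact A.1 ([GS86], see also [BT06b])** *There is an* NP *predicate $V(C,\lambda,1^K,\sigma)$, where $C$ is a circuit, $\lambda>0$ is rational, and $\sigma$ has polynomial length, with the following property. If $C$ accepts at least a $\lambda$ fraction of its inputs, then $V$ holds for all but a $2^{-K}$ fraction of the strings $\sigma$. If $C$ accepts at most a $(1-1/K)\lambda$ fraction, then $V$ holds for at most a $2^{-K}$ fraction of them.*

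**Fact A.2 ([GL89])** *Given oracle access to $g:\mathbb F_2^m\to\{0,1\}$, one can compute in time polynomial in $m$, $1/\theta$, and $r$ a list that, with probability at least $1-2^{-r}$, contains every $w$ with $|\hat g(w)|\ge\theta$.*

The *circuit complexity* of a string is the size of a smallest circuit whose truth table is that string, padded with zeros to a power of two. When a string serves as an oracle, positions beyond its end read as zero.

**Fact A.3 ([Uma03], see also [IW97])** *There are a constant $g$ and a deterministic polynomial-time algorithm that, given a circuit $C$ of size at most $S$, where $S\ge10$, and a string of circuit complexity at least $S^g$, estimates the acceptance probability of $C$ to within $1/10$.*

**Fact A.4 ([BFLS91])** *There is a randomized oracle algorithm $\mathcal V(e,z,t)$, running in time polynomial in $\log e+|z|+\log t$, with the following properties. If $D_e$ accepts $z$ within $t$ steps, then a string $\pi$ for which $\mathcal V^\pi(e,z,t)$ always accepts can be computed deterministically in time polynomial in $\log e+|z|+t$. Otherwise, $\mathcal V^\pi(e,z,t)$ accepts with probability at most $1/2$ for every $\pi$.*

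The classes E and NE are deterministic and nondeterministic time $2^{O(n)}$.

**Fact A.5 ([Boo74])** E = NE *if and only if every* NP *subset of $\{1\}^*$ is in* P.

The *standard uniform distribution* gives each nonempty string $x$ the weight $\mu(x)=2^{-|x|}/(|x|(|x|+1))$. A set is in AvgP under this distribution if some algorithm decides it with a running time $t(x)$ such that $\sum_x\mu(x)\,t(x)^\gamma/|x|<\infty$ for some $\gamma>0$.

**Fact A.6 ([Imp95, Proposition 2])** *If a set has a deterministic benign scheme with running time polynomial in $|x|/\delta$, then it is in* AvgP *under the standard uniform distribution.*
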